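\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Zit}{Z_{\mathrm{it}}}
\newcommand{\Znon}{Z_{\mathrm{non}}}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{How Much Can Iterativity Harm the Adversary\\ in Opinion Forming?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary selects a fraction $\mu$ of the members of a network as experts and convinces a fraction $1/2-\delta$ of them of a falsehood. Opinions then spread by a majority rule, either for one round or iteratively. Alon et al.\ conjectured that iterating never harms such an adversary. Panagiotou and Reisser refuted this for $\delta>1/6$, using a one-round attack that wins narrowly and with probability about $1/2$. We give an explicit counterexample for all $0<\mu,\delta<1/2$, in which with high probability the non-iterative adversary wins and the iterative adversary loses, both by a linear margin. If $\mu(1+4\delta)\ge1$, the winning margin comes arbitrarily close to the best possible one. We also study the largest fraction that can be misled non-iteratively in a connected network that withstands the iterative adversary. For fixed $\delta$ it tends to $3/4$ as $\mu\to0$. For fixed $\mu$ and $\delta\to0$ it stays bounded away from $1/2$ if $\mu<1/3$, and it tends to $1/2$ if $\mu>1/3$.
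\end{abstract}

\section{Introduction}

Most people judge a new product by listening to the few who have tried it. A poll of the whole population is therefore only as reliable as the process that carries the opinions of these early adopters through the social network. Even if most early adopters are right, someone who controls where they sit in the network may be able to make the poll come out wrong. This paper is about how much protection a network can gain when people also pass on opinions that they hold at second hand.

\paragraph{A Model for Opinion Forming}
We work in the model of Alon, Feldman, Lev and Tennenholtz~\cite{Alon2015}. Fix $0<\mu,\delta<1/2$ and set
\[
a=(1/2+\delta)\mu,\qquad b=(1/2-\delta)\mu .
\]
Let $G=(V,E)$ be a graph on $n$ vertices and let $A=an+O(1)$ and $B=bn+O(1)$ be prescribed integers; any rounding convention will do. The \emph{strong adversary} picks disjoint sets $\E_1,\E_0\subseteq V$ of sizes $A$ and $B$. We call such a pair a \emph{choice}, and the vertices of $\E=\E_1\cup\E_0$ \emph{experts}. The $1$-experts in $\E_1$ carry the true label $1$, and the $0$-experts in $\E_0$ carry the false label $0$. Every non-expert with a neighbour in $\E$ now adopts the majority label of its expert neighbours, and tosses a fair coin in case of a tie. In the \emph{non-iterative} model all remaining vertices toss a fair coin as well. The coins are independent and are tossed after the adversary has moved. We write $\Znon$ for the resulting number of vertices with label $0$.

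Throughout, $\mu$ and $\delta$ are fixed while $n\to\infty$, and \emph{whp} means with probability $1-o(1)$, uniformly over the choices under consideration. A graph, or more precisely a sequence of graphs, is \emph{robust} if for every choice whp more than half of the vertices end up with label $1$.

\paragraph{Iterative Dissemination}
In the \emph{iterative} model, also from~\cite{Alon2015}, a vertex without labeled neighbours waits. In each round, every unlabeled vertex that has a labeled neighbour adopts the majority label of its labeled neighbours, again using a coin for ties. Labels never change. On a connected graph every vertex is eventually labeled, and we write $\Zit$ for the final number of vertices with label $0$.

The additional rounds can be very useful to the adversary: on a path, one $0$-expert can convince all non-experts. Alon et al.\ expected that the opposite effect does not occur.

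\begin{conjecture}[\cite{Alon2015}]\label{conj}
Every graph that is robust against the iterative strong adversary is robust against the non-iterative strong adversary.
\end{conjecture}

\paragraph{Related Results}
The closest work is that of Panagiotou and Reisser~\cite{PR}, who disproved Conjecture~\ref{conj} for $0<\mu<1/2$ and $1/6<\delta<1/2$ with a dense random graph. Their construction needs $\delta>1/6$, and they expected examples for smaller $\delta$ to exist. Their non-iterative adversary arranges an exact draw among the vertices labeled in the first round and leaves the decision to the coins. This succeeds with probability about $1/2$, with a lead of order $\sqrt n$. We are not aware of a later improvement.

Sufficient conditions for robustness in terms of expansion were given in~\cite{Alon2015} and, for any number of rounds, by Zehmakan~\cite{Zehmakan}. Daknama~\cite{Daknama} studied how many edges can be deleted from a random graph without destroying its robustness.

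\paragraph{Results}
We first refute Conjecture~\ref{conj} for all parameters, whp and by a linear margin. From~\cite{PR} we take the idea of combining a large set $P$, which can be misled only by a special placement of the experts, with a second set that has no expert neighbours under this placement and learns the truth in round two. Our new ingredient is an exact budget. Misleading all of $P$ uses up every single $1$-expert, and any attack on the second set costs at least as much in $P$ as it gains.

Let $\kappa=\min\{\delta\mu,\,1/2-a\}>0$ and $0<\eta<\min\{\kappa/3,\,1/2-\mu\}$, and set
\[
g=A-B,\qquad k=\lfloor(\kappa-\eta)n\rfloor,\qquad m=\lceil A/(g+1)\rceil .
\]
For large $n$ we define a graph $G$ on $V=I\,\dot\cup\,P\,\dot\cup\,K\,\dot\cup\,J$, where
\[
|I|=A,\qquad |P|=\lfloor(1/2-\eta)n\rfloor-B,\qquad |K|=k,
\]
and $J$ contains the remaining vertices. Split $P$ into $P_1,\dots,P_m$ with $|P_j|=k$ for $j\ge2$. Split $I$ into $I_1,\dots,I_m$ with $|I_j|=g+1$ for $j<m$. Let $H_j=I_j$ for $j<m$, and let $H_m$ be $I_m$ filled up to size $g+1$ with vertices of $I_1$. The edges are as follows.
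\begin{itemize}
\item All pairs in $V\setminus K$ are adjacent, except for the pairs between $H_j$ and $P_j$, $1\le j\le m$.
\item The set $K$ is a clique. The only edges leaving it join one vertex $w\in K$ to two vertices $w',w''\in I_1$.
\end{itemize}

\begin{theorem}\label{thm:main}
For all $0<\mu,\delta<1/2$ and $\eta$ as above, the graph $G$ is connected, and
\begin{enumerate}
\item[(i)] for every choice, whp $\Zit\le(1/2-\eta+o(1))n$;
\item[(ii)] for some choice, whp $\Znon=\big(1/2+(\kappa-3\eta)/2+o(1)\big)n$.
\end{enumerate}
\end{theorem}

The range of $\delta$ cannot be extended to $\delta=1/2$: there are then no $0$-experts, and every graph is robust. Our second result bounds the harm that iterativity can do, and shows that the bound is asymptotically sharp when experts are rare. Its construction uses stars and an expanding graph. So does an example in~\cite{Alon2015} for a weaker adversary, but the disjoint union taken there does not withstand the strong adversary.

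\begin{theorem}\label{thm:tradeoff}
Let $0<\delta<1/2$ and $0\le z\le1$.
\begin{enumerate}
\item[(i)] Let $0<\mu<1/2$. If a choice on a connected graph satisfies $\Zit\le zn$ whp, then it satisfies $\Znon\le\big((1+z-a)/2+o(1)\big)n$ whp.
\item[(ii)] For every $\varepsilon>0$ there is $\mu_0=\mu_0(\varepsilon,\delta)>0$ such that for $0<\mu<\mu_0$ and all large $n$ there is a connected graph, with maximum degree bounded independently of $n$, that has the following properties. For every choice and every outcome of the coins $\Zit\le(z+\varepsilon)n$, and for some choice whp $\Znon\ge\big((1+z)/2-\varepsilon\big)n$.
\end{enumerate}
\end{theorem}

For example, $z=4\varepsilon$ gives, for small $\mu$, graphs on which the non-iterative adversary wins whp while the iterative adversary can never mislead more than $5\varepsilon n$ vertices.

To measure how badly the conjecture fails, let $M(\mu,\delta)$ be the supremum of all $z$ for which there are connected graphs, one for each large $n$, that are robust against the iterative strong adversary and admit a choice with $\Znon\ge zn$ whp. Let $\eta\to0$ in Theorem~\ref{thm:main}, and take $z=1/2$ and $z=1/2-2\varepsilon$ in the two parts of Theorem~\ref{thm:tradeoff}. Since $\kappa=1/2-a$ exactly when $\mu(1+4\delta)\ge1$, we obtain the following.

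\begin{corollary}\label{cor}
For all $0<\mu,\delta<1/2$,
\[
\frac12<\min\Big\{\frac12+\frac{\delta\mu}2,\ \frac34-\frac a2\Big\}\le M(\mu,\delta)\le\frac34-\frac a2 .
\]
In particular, $M(\mu,\delta)=3/4-a/2$ if $\mu(1+4\delta)\ge1$. Moreover, $\lim_{\mu\to0}M(\mu,\delta)=3/4$ for every fixed $\delta$.
\end{corollary}

The lower bound approaches $1/2$ as $\delta\to0$. Whether $M$ does so too depends on $\mu$, with a threshold at $1/3$.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item[(i)] If $0<\mu<1/3$, then $M(\mu,\delta)\ge1/2+(1-3\mu)/6400$ for all $0<\delta<1/2$.
\item[(ii)] If $1/3<\mu<1/2$, then $M(\mu,\delta)\le1/2+10\sqrt{\delta/(3\mu-1)}$ for all $\delta>0$ that are sufficiently small in terms of $\mu$.
\end{enumerate}
\end{theorem}

We do not determine $M(\mu,\delta)$ exactly when $\mu(1+4\delta)<1$, nor its limit as $\delta\to0$ at $\mu=1/3$. The graphs for Theorems~\ref{thm:main} and~\ref{thm:threshold}(i) are tailored to the exact values of $A$ and $B$, and their analysis uses that ties are broken fairly. In the next section we collect three standard tools and then prove the theorems in order.

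\section{Proofs}

We always assume that $n$ is large. We encode a choice by the function $x\colon V\to\{-1,0,1\}$ that equals $1$ on $\E_1$, $-1$ on $\E_0$ and $0$ elsewhere, and we write $x(S)=\sum_{v\in S}x(v)$. Thus $x(V)=g$. As in~\cite{PR}, we track
\[
\Delta(v)=x(N(v)),
\]
where $N(v)$ is the neighbourhood of $v$. A non-expert $v$ receives label $1$ in the first round if $\Delta(v)>0$, and label $0$ if $\Delta(v)<0$. If $\Delta(v)=0$ and $v$ has an expert neighbour, then it tosses a coin in both models.

\begin{theorem}[Hoeffding~\cite{Hoeffding}]\label{hoeffding}
Let $X$ be a sum of $N$ random variables with values in an interval of length $c$, which are either independent or sampled without replacement from a finite population. Then $\Pr(|X-\Ex X|\ge t)\le2\exp(-2t^2/(c^2N))$ for all $t>0$.
\end{theorem}

In particular, among $N\le n$ fair coins whp $N/2+o(n)$ show $0$. We use this without further mention. The other two tools are needed only for Theorem~\ref{thm:threshold}.

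\begin{theorem}[Diaconis and Freedman~{\cite[Thm.~4]{DF}}]\label{df}
Draw $j$ balls from an urn with $N$ balls of two colours. The distributions of the sequence of colours with and without replacement have total variation distance at most $4j/N$.
\end{theorem}

\begin{theorem}[Moore--Shannon inequality~\cite{MS,BES}]\label{ms}
Let $f\colon\{0,1\}^N\to\{0,1\}$ be increasing, and let $h(p)$ be the probability that $f=1$ when the inputs are independently $1$ with probability $p$. Then $p(1-p)h'(p)\ge h(p)(1-h(p))$. In particular, if $h(1/2)=1/2$, then $h(p)\ge p$ for all $p\ge1/2$.
\end{theorem}

\paragraph{The Counterexample}
We prove the two parts of Theorem~\ref{thm:main} separately, after checking that $G$ is well defined. Let $r=\lfloor B/g\rfloor=O(1)$. Since $m-1=\lceil(B-1)/(g+1)\rceil$ and $g=2\delta\mu n+O(1)$, we have
\begin{equation}\label{eq:basic}
1\le m-1\le r+1\qquad\text{and}\qquad 2k<g .
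\end{equation}
Moreover, $A+(r+1)k\le(1/2-\eta)n+O(1)$. For $r=0$ this follows from $\kappa\le1/2-a$. For $r\ge1$ it follows from $(r+1)k\le2rk\le rg\le B$ and $\mu<1/2-\eta$. Subtracting $B$ gives
\begin{equation}\label{eq:size}
g+(r+1)k\le|P|+O(1).
\end{equation}
Hence $|P_1|=|P|-(m-1)k\ge g-O(1)\ge k$. So every $P_j$ has at least $k$ vertices, and $|P|\ge2k$. Also $|J|=n-(A+k)-|P|\ge B+2\eta n-O(1)\ge B$. The graph is connected because a vertex of $J$ is adjacent to all other vertices of $V\setminus K$. Finally, note that $H_1,\dots,H_m$ cover $I$ and that $H_2,\dots,H_m$ are pairwise disjoint.

\begin{lemma}\label{lem:robust}
For every choice on $G$, whp at most $|P|+o(n)$ non-experts receive label $0$ in the iterative model.
\end{lemma}

\begin{proof}
We ignore $w,w',w''$ when counting labels, and call all other non-experts \emph{ordinary}. Let $s=x(K)$, so $|s|\le k$. An ordinary vertex $v\in K$ has $\Delta(v)=s$. An ordinary vertex $v\notin K$ has
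\begin{equation}\label{eq:delta}
\Delta(v)=g-s-x(F(v)),
\end{equation}
where $F(v)$ is the set of non-neighbours of $v$ in $V\setminus(K\cup\{v\})$. For $v\in J\cup(I\setminus I_1)$ we have $|F(v)|\le k$, and so $\Delta(v)\ge g-2k>0$. It therefore suffices to count the ordinary vertices with label $0$ in $I_1\cup P\cup K$. Call their number $Z$.

All ordinary vertices of $P_j$ have the same value of $\Delta$, namely
\[
\Delta_j:=g-s-x(H_j).
\]
We say that $I_1$ is \emph{attacked} if it contains an ordinary vertex $v$ with $\Delta(v)\le0$. As $F(v)\subseteq P$ for $v\in I_1$, equation \eqref{eq:delta} shows that
\begin{equation}\label{eq:attacked}
\text{if $I_1$ is attacked, then }|P\cap\E_1|\ge g-s .
\end{equation}

\emph{Case 1: $\Delta_1>0$.} Then $P_1$ does not contribute to $Z$. If $I_1$ is not attacked, then $Z\le|P|-|P_1|+k\le|P|$. If $s>0$, then $K$ does not contribute, and $Z\le g+1+(m-1)k$. In the remaining situation $I_1$ is attacked and $s\le0$. By \eqref{eq:attacked}, at most $A-g=B$ of the $1$-experts lie in $I$. Each $j\ge2$ with $\Delta_j\le0$ requires at least $g$ of them in $H_j$, and these sets are disjoint. So there are at most $r$ such $j$, and $Z\le g+1+rk+k$. By \eqref{eq:basic} and \eqref{eq:size}, all three bounds are at most $|P|+O(1)$.

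\emph{Case 2: $\Delta_1\le0$ and $s>0$.} Then $K$ does not contribute. If $I_1$ is not attacked, then $Z\le|P|$. Otherwise $P$ contains at least $g-s\ge k+1$ experts by \eqref{eq:attacked}. Since $x(I_1)\ge g-s$ and $|I_1|=g+1$, the set $I_1$ contains at most $s+1\le k+1$ non-experts. Again $Z\le|P|$.

\emph{Case 3: $\Delta_1\le0$ and $s\le0$.} Now $g+1\ge x(I_1)\ge g-s\ge g$. Hence $s\in\{-1,0\}$, and $I_1$ contains no $0$-expert and at most one non-expert. If $\Delta_j>0$ for some $j$, then $Z\le1+|P|-|P_j|+k\le|P|+1$. So assume that $\Delta_j\le0$ for all $j$.

Suppose first that $K$ contains no expert. At least one of $w',w''$ is a $1$-expert and neither is a $0$-expert, so $w$ receives label $1$ in round one. The other vertices of $K$ wait, and they copy this label in round two. Thus $Z\le|P|+1$.

Suppose now that $K$ contains an expert. Each $H_j$ contains at least $g$ vertices of $\E_1$, so at most $m$ vertices of $I$ lie outside $\E_1$. As $|I\setminus H_j|=B-1>m$, every vertex of $P$ has an expert neighbour. So does every ordinary vertex of $K$. Consequently, all ordinary vertices of $P\cup K$ with $\Delta=0$ toss coins.

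If $s=-1$, then $\Delta_j=g+1-x(H_j)\ge0$ for all $j$. All ordinary vertices of $P$ thus toss coins, and whp $Z\le|P|/2+k+o(n)\le|P|+o(n)$. If $s=0$, then $K$ contains a $1$-expert. As $|I|=A$, some vertex of $I$ is not a $1$-expert. It lies in some $H_j$, and for this $j$ we have $x(H_j)\le g$ and thus $\Delta_j=0$. The ordinary vertices of both $P_j$ and $K$ toss coins, and whp
\[
Z\le|P|-|P_j|/2+k/2+o(n)\le|P|+o(n).\qedhere
\]
\end{proof}

Since $B+|P|=\lfloor(1/2-\eta)n\rfloor$, Lemma~\ref{lem:robust} and the next lemma together give Theorem~\ref{thm:main}.

\begin{lemma}
There is a choice on $G$ for which whp $\Znon=B+|P|+k/2+o(n)$.
\end{lemma}

\begin{proof}
Take $\E_1=I$ and $\E_0\subseteq J$. Every vertex of $P$ has $\Delta=g-(g+1)=-1$, and every non-expert of $J$ has $\Delta=g$. The vertices of $K\setminus\{w\}$ have no expert neighbours and toss coins.
\end{proof}

\paragraph{The Trade-off}
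The upper bound comes from the fact that the two models share their first round.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(i)]
Let $U$ be the set of non-experts without expert neighbours, and let $Y$ be the number of vertices outside $U$ with label $0$. Using the same coins outside $U$ in both models, we have whp
\begin{equation}\label{eq:coupling}
Y\le\Zit\qquad\text{and}\qquad\Znon=Y+|U|/2+o(n).
\end{equation}
As $Y+|U|\le n-A$, whp $\Znon\le(n-A+\Zit)/2+o(n)$.
\end{proof}

For part (ii) we route nearly all communication through a small set $L$. Most vertices will have many neighbours in $L$, but no expert neighbour. In the second round they take a poll of $L$, whose outcome the adversary cannot control.

We may assume $\varepsilon<1$. Let $\gamma=\min\{\varepsilon,\delta\}/20$ and fix $L\subseteq V$ of size $\ell=\lfloor\gamma n\rfloor$. Let $H$ be the random graph on $V$ in which each pair meeting $L$ is an edge independently with probability $p=\gamma/(A+B)$, and which has no other edges.

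\begin{lemma}\label{lem:sparse}
If $\mu$ is small enough in terms of $\gamma$ and $\delta$, then whp the following hold in $H$, with (a)--(c) holding for all choices simultaneously.
\begin{enumerate}
\item[(a)] At least $(1+\delta)\gamma\ell/2$ non-experts of $L$ have a neighbour in $\E_1$ and none in $\E_0$.
\item[(b)] At most $(1-\delta)\gamma\ell/2$ non-experts of $L$ have a neighbour in $\E_0$.
\item[(c)] At most $2\gamma n$ non-experts have a neighbour in $\E$.
\item[(d)] For all disjoint $L_1,L_0\subseteq L$ with $|L_1|-|L_0|\ge\delta\gamma\ell/2$, all but at most $\gamma n$ vertices outside $L$ have at least three more neighbours in $L_1$ than in $L_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a choice. The counts in (a)--(c) are sums of independent indicators, as different non-experts are joined to $\E$ by different pairs. A non-expert of $L$ is counted in (a) with probability at least
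\[
Ap(1-p)^{A+B-1}\ge(1/2+\delta-o(1))\gamma(1-\gamma).
\]
For $\mu\le\gamma^2/2$ there are at least $(1-\gamma)\ell$ non-experts in $L$, so the expected count is at least $(1/2+3\delta/4)\gamma\ell$. The expected counts in (b) and (c) are at most $Bp\ell=(1/2-\delta+o(1))\gamma\ell$ and $\gamma n$. By Theorem~\ref{hoeffding}, the probability that one of (a)--(c) fails is at most $e^{-cn}$, where $c>0$ depends only on $\gamma$ and $\delta$. There are at most $\exp\big((\mu\ln(2e/\mu)+o(1))n\big)$ choices, so a union bound applies for small $\mu$.

For (d), fix $L_1,L_0$ and let $\lambda=p\ell=\gamma^2/\mu+o(1)$. For $v\notin L$, the difference $|N(v)\cap L_1|-|N(v)\cap L_0|$ has mean at least $\delta\gamma\lambda/2$ and variance at most $\lambda$. For small $\mu$ we have $\delta\gamma\lambda/4\ge3$, so by Chebyshev's inequality the difference is below $3$ with probability at most $\rho=16/(\delta^2\gamma^2\lambda)$. These events are independent for $v\notin L$. Thus (d) fails with probability at most $3^n2^n\rho^{\gamma n}$, which is $o(1)$ for small $\mu$.
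\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(ii)]
Let $\mu\le\delta\gamma^2/25$ be small enough for Lemma~\ref{lem:sparse}. The expected number of edges of $H$ at vertices of degree greater than $d$ is at most $\sum_v\Ex[\deg(v)^2]/d\le n\big((np)^2+np\big)/d$. As $np=O(1)$, this is at most $\mu n/2$ for a suitable constant $d$. By Markov's inequality we can fix $H$ so that it satisfies (a)--(d) and has at most $\mu n$ such edges.

We modify $H$ in three steps. First, delete these edges. Second, take $Q\subseteq V\setminus L$ of size $\lfloor z(n-\ell)\rfloor$, split it into at most $B$ parts of size at most $\lceil2/b\rceil$, and put a spanning star on each part. Third, add a Hamilton path on $V$. The resulting graph is connected and has bounded degree.

Given a choice, call a vertex \emph{exceptional} if it is an expert, a neighbour of an expert on the path, the centre of a star, or an endpoint of a deleted edge. There are at most $3(A+B)+B+2\mu n\le6\mu n$ such vertices. Call a vertex outside $L$ \emph{quiet} if it is not exceptional and has no $H$-neighbour in $\E$. By (c), all but at most $3\gamma n$ vertices outside $L$ are quiet.

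Consider the iterative model, and let $L_1,L_0$ be the sets of vertices of $L$ with labels $1$ and $0$ after round one. A non-exceptional vertex of $L$ has the same expert neighbours as in $H$. So, whatever the coins show, (a) and (b) give
\[
|L_1|-|L_0|\ge\delta\gamma\ell-12\mu n\ge\delta\gamma\ell/2 .
\]
A quiet vertex outside $Q$ is unlabeled after round one. Its neighbours are its $H$-neighbours, which lie in $L$, and at most two further vertices. By (d), all but at most $\gamma n$ of these vertices receive label $1$ in round two. Hence $\Zit\le|Q|+\ell+4\gamma n\le(z+\varepsilon)n$.

In the non-iterative model, take any choice for which $\E_0$ contains all centres. A quiet vertex of $Q$ has its centre as its only expert neighbour and receives label $0$. A quiet vertex outside $Q$ tosses a coin. So whp
\[
\Znon\ge|Q|+\frac{n-\ell-|Q|}2-3\gamma n-o(n)\ge\Big(\frac{1+z}2-\varepsilon\Big)n.\qedhere
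\]
\end{proof}

\paragraph{Below the Threshold}
Let $\mu<1/3$. We use a random graph in which, as in~\cite{PR}, the set $P$ sees the intended $1$-experts less often than the intended $0$-experts by a factor of about $b/a$. We balance the two counts so precisely that any deviation from the intended choice costs a fraction of $P$ that does not depend on $\delta$.

Let $q=(1-3\mu)/8$ and $0<\eta<q/800$. Partition $V$ afresh into sets $I,O,P,J,D,S$ with
\[
|I|=A,\quad|O|=B,\quad|P|=\lfloor(1/2-\eta)n\rfloor-B,\quad|J|=\lceil qn\rceil,\quad|D|=\lfloor qn/400\rfloor .
\]
As $a<1/3$ and $q<1/8$, the remaining set $S$ has linear size. Let $t=\lfloor qB\rfloor$ and $q'=q(1+b/a)/2$, so that $q/2<q'<q$. The graph $G'$ has the following edges, with all random decisions made independently.
\begin{itemize}
\item Each vertex of $P$ is joined to a uniformly random $t$-subset of $O$ and a uniformly random $(t-1)$-subset of $I$.
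\item Each pair that meets $S$, or that meets $P$ and avoids $I\cup O$, is an edge with probability $q'$.
\item Each vertex of $J$ is joined to all of $I\cup D$.
\end{itemize}
Let $x^*$ encode the choice $(\E_1,\E_0)=(I,O)$. For a choice $x$ let $y=x-x^*$ and $T=\{v:y(v)\ne0\}$.

\begin{lemma}\label{lem:dense}
For every sufficiently small $\xi>0$, whp $G'$ is connected, every vertex of $D$ has fewer than $|J|$ neighbours outside $J$, and the following hold for all choices simultaneously.
\begin{enumerate}
\item[(a)] At most $\xi n$ non-experts of $S$ have $\Delta\le0$.
\item[(b)] If $|T|\ge\xi n$, then at most $\xi n$ non-experts of $P$ have $\Delta\le0$.
\item[(c)] If $0<|T|<\xi n$, then at least $qn/200$ non-experts of $P$ have $\Delta\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whp any two vertices have a common neighbour in $S$. The claim about $D$ follows from $q'<q$ and Theorem~\ref{hoeffding}.

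Fix a choice. For the non-experts $v\in S$, the variables $\Delta(v)$ are independent with mean $q'g=\Omega(n)$, and each is non-positive with probability $e^{-\Omega(n)}$. Thus (a) fails with probability at most $2^ne^{-\Omega(n^2)}$, which allows a union bound over the at most $3^n$ choices.

The non-experts of $P$ are the vertices $v\in P\setminus T$. For them the variables $\Delta(v)=-1+y(N(v))$ are again independent. We have $y\ge0$ on $O$, $y\le0$ on $I$, and $y(V)=0$. There are as many experts outside $I\cup O$ as non-experts inside, so $|T|\le2(y(O)-y(I))$. Put $q_O=t/B$ and $q_I=(t-1)/A$. Both $q_O-q'$ and $q'-q_I$ tend to $q(1-b/a)/2>0$. Hence, for a constant $c>0$,
\begin{equation}\label{eq:drift}
\Ex\, y(N(v))=(q_O-q')\,y(O)-(q'-q_I)\,y(I)\ge c|T| .
\end{equation}
If $|T|\ge\xi n$, we apply Theorem~\ref{hoeffding} separately to the neighbours in $I$, in $O$ and elsewhere, and get $\Pr(\Delta(v)\le0)=e^{-\Omega(n)}$. Now (b) follows in the same way as (a).

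For (c), let $0<|T|<\xi n$ and $v\in P\setminus T$. Let $Y=\sum_{u\in T}y(u)\chi_u$, where the $\chi_u$ are independent indicators with $\Pr(\chi_u=1)=\Pr(u\in N(v))$. By Theorem~\ref{df}, applied in $I$ and in $O$, the distributions of $Y$ and $y(N(v))$ have total variation distance at most $4\xi n/B$.

Put $W=Y-\Ex Y$ and $\sigma^2=\Ex W^2$. Since $y(V)=0$ and $y\le0$ on $I$, the set $T$ contains a vertex outside $I$. Its indicator has mean in $[q/2,q]$, so $\sigma^2\ge q/3$. As $W$ is a sum of independent centred terms of absolute value at most $2$,
\[
\Ex W^4\le3\sigma^4+4\sigma^2\le13\sigma^4/q .
\]
H\"older's inequality gives $\sigma^6\le(\Ex|W|)^2\,\Ex W^4$. The Cauchy--Schwarz inequality gives $(\Ex|W|)^2=4(\Ex\max\{W,0\})^2\le4\sigma^2\Pr(W>0)$. Together these yield $\Pr(W>0)\ge q/52$. As $Y$ is an integer and $\Ex Y\ge0$ by \eqref{eq:drift}, the event $W>0$ implies $Y\ge1$. So $\Pr(\Delta(v)\ge0)\ge q/53$ if $\xi$ is small.

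Since $b<1/6$, we have $|P\setminus T|\ge0.3n$ for small $\xi$. The expected count in (c) is thus at least $qn/180$, and (c) fails with probability at most $2\exp(-2(q/1800)^2n)$. There are at most $(3e/\xi)^{\xi n}$ choices with $|T|<\xi n$, so a union bound applies for small $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Fix a small $\xi<\min\{\eta/4,\,qb/2\}$ and a graph $G'$ as in Lemma~\ref{lem:dense}. We first show robustness in the iterative model. If $|T|\ge\xi n$, then (a) and (b) give
\[
\Zit\le B+|I|+|O|+|J|+|D|+2\xi n\le(3\mu/2+2q+2\xi)n\le(1/2-q)n .
\]

Let $|T|<\xi n$. Every non-expert of $J$ has $\Delta\ge A-2\xi n>0$. At most $\xi n$ vertices of $I\cup O$ are non-experts, and at most $\xi n$ non-experts of $S$ receive label $0$. It remains to look at $P\cup D$. If $T=\emptyset$, the vertices of $D$ have no expert neighbours. They receive label $1$ in round two, because most of their neighbours lie in $J$. If $T\ne\emptyset$, the vertices counted in (c) have expert neighbours, as $t>\xi n$. Each of them receives label $1$ or tosses a coin, so whp at least $qn/400-o(n)\ge|D|-o(n)$ of them receive label $1$. In both situations, whp
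\[
\Zit\le B+|P|+2\xi n+o(n)\le(1/2-\eta/2+o(1))n .
\]

In the non-iterative model, the choice $x^*$ gives label $0$ to all of $O\cup P$ and leaves $D$ to the coins. So whp $\Znon\ge(1/2-\eta+q/800-o(1))n$. Letting $\eta\to0$ completes the proof.
\end{proof}

\paragraph{Above the Threshold}
We first show that robustness forces most degrees to be large. Otherwise the adversary could seal off the surplus $1$-experts behind other experts.

\begin{lemma}\label{lem:degree}
Let $1/3<\mu<1/2$ and $0<\delta\le1/24$. In a sequence of connected graphs that is robust against the iterative strong adversary, for large $n$ fewer than $2\delta n$ vertices have degree at most $1/(8\delta)$.
\end{lemma}

\begin{proof}
Suppose that for infinitely many $n$ there is a set $S$ of $\lceil2\delta n\rceil$ such vertices. Together with its neighbours, $S$ has at most $(2\delta+1/4)n+O(1)\le A+B$ vertices. Fix a set $\E$ of $A+B$ experts that contains all of them. Since $2b(1-2\delta)=\mu(1-2\delta)^2>\mu-2\delta$, we can fix $p<1$ with
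\[
\frac1{2(1-2\delta)}<p<\frac b{\mu-2\delta}.
\]
Give label $1$ to $S$. Give each other expert independently label $0$ with probability $p$, and label $1$ otherwise. Then run the iterative process.

A vertex at distance $i\ge1$ from $\E$ is labeled in round $i$ by the majority of its neighbours at distance $i-1$. Let each such vertex select one of these neighbours in advance, uniformly and independently, and copy it in case of a tie. This does not change the distribution of the process. Condition on the selections. No non-expert has a neighbour in $S$, so the final label of a vertex $v\notin S$ is a function of the labels on $\E\setminus S$. By induction on $i$, this function is increasing, and its value flips when all its inputs flip. It is therefore unbiased on uniformly random inputs. By Theorem~\ref{ms}, with the roles of $0$ and $1$ exchanged, $v$ receives label $0$ with probability at least $p$. So the expected number of vertices with label $0$ is at least $p(n-|S|)$.

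By the upper bound on $p$, whp at most $B$ experts have label $0$. Hence there is a labeling of $\E$ with at most $B$ zeros for which the expected final number of zeros is at least $(p(1-2\delta)-o(1))n$. By monotonicity, this remains true when we switch further experts to $0$ until there are exactly $B$. As $p(1-2\delta)>1/2$, this contradicts robustness, which implies $\Ex\Zit\le(1/2+o(1))n$ for every choice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Let $\tau=3\mu-1$ and $u=20\sqrt{\delta/\tau}$, and consider connected graphs that are robust against the iterative strong adversary. By \eqref{eq:coupling} it suffices to show that, for large $n$, every choice leaves fewer than $un$ non-experts without expert neighbours. Suppose not. Then for infinitely many $n$ there are disjoint sets $F$ and $U$, of sizes $A+B$ and $\lceil un\rceil$, with no edges between them. We use them to find a choice that wins in the first round.

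Let $R=V\setminus(F\cup U)$ and place experts independently at random as follows. All vertices of $U$ are $1$-experts. A vertex of $F$ is a $0$-expert with probability $u/4$ and a non-expert otherwise. A vertex of $R$ is a $1$-expert with probability $\alpha$, a $0$-expert with probability $\beta$ and a non-expert otherwise, where
\[
\alpha=\frac{a-3u/4}{1-\mu-u},\qquad\beta=\frac{b-u/4}{1-\mu-u}.
\]
For small $\delta$ these numbers are positive, their sum is less than $1$ because $\mu<1/2$, and $\beta-\alpha\ge u/2-2\delta\mu\ge u/4$. Whp there are $(a+u/4+o(1))n>A$ experts with label $1$ and $(b-(1-\mu)u/4+o(1))n<B$ experts with label $0$.

Let $v\in F$ have degree $d>1/(8\delta)$. All its neighbours lie in $F\cup R$. So $\Delta(v)$ is a sum of $d$ independent terms, each with mean at most $-u/4$ and variance at most $1$. By Chebyshev's inequality,
\[
\Pr(\Delta(v)\ge0)\le\frac{16}{u^2d}\le\frac{128\delta}{u^2}<\frac\tau3 .
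\]
Let $X$ count the $0$-experts in $R$ together with the vertices $v\in F$ with $\Delta(v)<0$. Using Lemma~\ref{lem:degree}, $\mu<1/2$ and $b+\mu=1/2+\tau/2-\delta\mu$, we get for small $\delta$
\[
\Ex X\ge\big(b-u/4+\mu-2\delta-\tau/6-o(1)\big)n\ge(1/2+\tau/4)n .
\]
Hence some outcome has $X>n/2$, more than $A$ experts with label $1$, and fewer than $B$ experts with label $0$. Turn $1$-experts into non-experts, and then non-experts into $0$-experts, until the numbers are exactly $A$ and $B$. This increases no value $\Delta(v)$, and $F$ still contains no $1$-expert. For the resulting choice, every vertex counted by $X$ has label $0$ after the first round. This contradicts robustness.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Alon2015}
N.~Alon, M.~Feldman, O.~Lev, and M.~Tennenholtz.
How robust is the wisdom of the crowds?
In \emph{Proceedings of the 24th International Joint Conference on Artificial Intelligence (IJCAI 2015)}, pages 2055--2061, 2015.

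\bibitem{BES}
Z.~W. Birnbaum, J.~D. Esary, and S.~C. Saunders.
Multi-component systems and structures and their reliability.
\emph{Technometrics}, 3(1):55--77, 1961.

\bibitem{Daknama}
R.~Daknama.
\emph{Theoretical runtime bounds for information spreading and a new vehicle routing algorithm}.
PhD thesis, LMU Munich, 2018.

\bibitem{DF}
P.~Diaconis and D.~Freedman.
Finite exchangeable sequences.
\emph{The Annals of Probability}, 8(4):745--764, 1980.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{MS}
E.~F. Moore and C.~E. Shannon.
Reliable circuits using less reliable relays.
\emph{Journal of the Franklin Institute}, 262(3):191--208, 1956.

\bibitem{PR}
K.~Panagiotou and S.~Reisser.
The effect of iterativity on adversarial opinion forming.
arXiv:2111.15445, 2021.

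\bibitem{Zehmakan}
A.~N. Zehmakan.
Majority opinion diffusion in social networks: An adversarial approach.
arXiv:2012.03143, 2020.

\end{thebibliography}

\end{document}
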